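\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{A tangent bound for the density ratio model with right-censored and length-biased survival data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density ratio model (DRM) allows a right-censored sample and a length-biased right-censored sample to be analyzed together when their failure time distributions differ. The main theorem of McVittie and Zhang (2025) states that the maximum empirical likelihood estimator in this model exists, is unique and is consistent. In this paper, we derive all three properties from one inequality. Replacing each censored term by its tangent bounds the log-likelihood by that of a finite-dimensional logistic regression. The tangent at the true parameter gives existence and consistency, and the tangent at a maximizer gives uniqueness. The original statement lists no regularity conditions and is false without some, so we make them explicit. They allow a vector-valued basis, unbounded bases such as $\log(x)$, ties, and arbitrary distributions for the positive censoring times. Examples show that existence and uniqueness can be asserted only for large samples, and that the logarithmic moment we use for almost sure convergence cannot be weakened.
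\end{abstract}

\section{Introduction}

A study that observes a population during a fixed window recruits both incident and prevalent cases. The incident cases give right-censored (RC) failure times. If onsets are stationary, the prevalent cases give length-biased right-censored (LBRC) failure times. For one LBRC sample, the nonparametric likelihood problem is concave after a change of variables \citep{vardi,mandel}, and \citet{asgharian} developed its large-sample theory. Later, \citet{mcvittie24} treated combined RC and LBRC samples with a common failure time distribution.

The density ratio model (DRM) of \citet{anderson} lets two distributions differ by an exponential tilt. Without censoring, its profile empirical likelihood is a logistic regression likelihood \citep{prentice,qinzhang}; see \citet{gilbert} for general semiparametric biased sampling. Censoring destroys this reduction. \citet{ren} recovered a concave logistic criterion by changing the estimator, weighting the likelihood with the two one-sample nonparametric estimates. \citet{shen} studied the full DRM likelihood for length-biased samples.

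\citet{mz} introduced the full DRM likelihood for combined RC and LBRC samples. Their Theorem 2.1 asserts existence, uniqueness and consistency of its maximizer, and they give two separate arguments. The first follows \citet{luo} and \citet{zhu} and uses auxiliary variables to recast the problem as a linear objective on a convex set. The second combines Helly's selection theorem with a Kullback--Leibler comparison. Both are incomplete. A linear function on a convex set may have no minimizer or many, and the boundedness of the estimated tilt, which the selection argument needs, is not proved. In fact, existence and uniqueness can each fail with positive probability at every sample size, and a constant basis function leaves the tilt unidentified. The theorem must therefore be read as a large-sample statement under regularity conditions.

In this paper, we prove all its conclusions in that sense, for the same likelihood and support points, with one elementary inequality in place of the two arguments. The inequality restores the logistic reduction as an upper bound. Several devices that we use with it are borrowed. The normalizing constraints are removed by the multinomial--Poisson transformation \citep{baker}, and tangents to the logarithm underlie the gradient characterization of mixture likelihoods \citep{lindsay}. We compare the maximizer with a discretized version of the truth, as in \citet{murphy}, and localize it by concavity, as in \citet{hjort}. Section~\ref{sec:method} sets out the model, proves the inequality and states the theorem. Section~\ref{sec:examples} examines the hypotheses through examples, and Section~\ref{sec:discussion} discusses the scope of the argument. The theorem is proved in full in the Supplementary Materials.

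\section{Methodology}
\label{sec:method}

Let the reference distribution $F_0$ on $(0,\infty)$ have a finite right endpoint $\tau_0$, as in Section 2.1.3 of \citet{mz}. For a given Borel basis function $h$ with values in $\RR^d$, the tilted distribution is $\mathrm{d}G_0=\exp(\alpha_0+\theta_0^\top h)\dd F_0$, with mean $\mu_0$. An RC observation is $X=\min(T,C)$, $\delta=1(T<C)$, where $T\sim F_0$ and $C$ is independent of $T$. An LBRC observation is $X'=\min(T',A+C')$, $\delta'=1(T'<A+C')$. Here $T'$ has law $t\dd G_0(t)/\mu_0$, the truncation time $A$ is uniform on $(0,T')$ given $T'$, and $C'$ is independent of $(A,T')$. Both $C$ and $C'$ take values in $(0,\infty]$.

We index the RC sample by $i=0$ and the LBRC sample by $i=1$. They consist of the first $n_0$ and $n_1$ terms of two independent i.i.d.\ sequences. Put $n=n_0+n_1$ and $\beta_{in}=n_i/n$.

\subsection{Two-Sample Likelihood}

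The \emph{grid} is the set of all RC failure times and all LBRC failure and censoring times. For a distribution $F$ on the grid, let $\mathrm{d}G=\exp(\alpha+\theta^\top h)\dd F$, where $\alpha$ makes $G$ a distribution, and let $\mu$ be the mean of $G$. The empirical likelihood is
\begin{equation}
L(\alpha,\theta,F)=\prod_{j=1}^{n_0}F\{X_j\}^{\delta_j}F[X_j,\infty)^{1-\delta_j}
\prod_{j=1}^{n_1}\frac{G\{X_j'\}^{\delta_j'}G[X_j',\infty)^{1-\delta_j'}}{\mu}.
\label{eq:L}
\end{equation}
The tails are closed, as they are in both the algorithm and the proof of \citet{mz}.

To remove the constraints, write $z=(1,h^\top)^\top$, $\eta=(a,\theta^\top)^\top\in\RR^{d+1}$ and $w_\eta(t)=t\exp\{\eta^\top z(t)\}$. For $\xi=(\eta,F)$, where $F$ is now any nonzero finite measure, define
\[
P_0^\xi=F,\qquad \mathrm{d}P_1^\xi=w_\eta\dd F,\qquad
S_i^\xi(c)=\int_{[c,\infty)}t^{-i}\dd P_i^\xi(t).
\]
Let $U_{in}$ and $V_{in}$ put mass $1/n$ at each observed failure time and each observed censoring time of sample $i$, respectively, and let $U_n=U_{0n}+U_{1n}$. For $F$ on the grid, set
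\[
\ell_n(\xi)=\sum_{i=0}^1\left[\int\log P_i^\xi\{t\}\dd U_{in}(t)+\int\log S_i^\xi\dd V_{in}-\beta_{in}P_i^\xi(\RR)\right].
\]
Call $\xi$ \emph{normalized} if both $P_i^\xi$ have mass one. Normalized $\xi$ correspond one-to-one to the triples in \eqref{eq:L} through
\begin{equation}
a=\alpha-\log\mu,\qquad \alpha=a-\log S_1^\xi(0),
\label{eq:alpha}
\end{equation}
and for them $\ell_n-n^{-1}\log L$ is constant. Let $\phi(x)=x-1-\log x\ge0$. Scaling $F$ and shifting $a$ multiplies $P_0^\xi$ and $P_1^\xi$ by arbitrary constants $\lambda_0,\lambda_1>0$. Starting from a normalized $\xi$, this lowers $\ell_n$ by $\sum_i\beta_{in}\phi(\lambda_i)$. Thus maximizing $L$ is equivalent to maximizing $\ell_n$ without normalization.

\subsection{The Tangent Bound}

For a pair of functions $R=(R_0,R_1)$, with $R_i>0$ at the censoring times of sample $i$, define
\[
K_{in}^R(t)=\beta_{in}-t^{-i}\int_{(0,t]}\frac{\mathrm{d}V_{in}}{R_i},
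\qquad
\Phi_n(\xi;R)=\sum_i\int\phi(S_i^\xi/R_i)\dd V_{in}\ge0.
\]
For a pair of functions $J=(J_0,J_1)$, define
\[
M_n(\eta;J)=\int\log w_\eta\dd U_{1n}-\int\log(J_0+w_\eta J_1)\dd U_n .
\]
When $J_0,J_1>0$, this is, up to a constant, the log-likelihood of a logistic regression of the sample label on $z$, with an offset, among the observed failures. Whenever $J_0+w_\eta J_1>0$ on the grid, its derivatives in $\eta$ are
\begin{equation}
\nabla M_n=\int z\dd U_{1n}-\int\pi z\dd U_n,\qquad
\nabla^2M_n=-\int\pi(1-\pi)zz^\top\dd U_n,\qquad
\pi=\frac{w_\eta J_1}{J_0+w_\eta J_1}.
\label{eq:deriv}
\end{equation}

\begin{lemma}
\label{lem:tangent}
Suppose that $\ell_n(\xi)>-\infty$ and that $J_0+w_\eta J_1>0$ on the grid. Then
\begin{equation}
\ell_n(\xi)\le c_n(R)+M_n(\eta;J)-\Phi_n(\xi;R)+\sum_i\int(J_i-K_{in}^R)\dd P_i^\xi,
\label{eq:tangent}
\end{equation}
where $c_n(R)$ does not depend on $\xi$. Equality holds if and only if $(J_0+w_\eta J_1)\dd F=\mathrm{d}U_n$.
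\end{lemma}

\begin{proof}
Write $\log S_i^\xi=\log R_i-1+S_i^\xi/R_i-\phi(S_i^\xi/R_i)$. Interchanging two finite sums gives $\int(S_i^\xi/R_i)\dd V_{in}=\int(\beta_{in}-K_{in}^R)\dd P_i^\xi$. Hence
\begin{equation}
\ell_n(\xi)=\text{const}-\Phi_n(\xi;R)+\int\log w_\eta\dd U_{1n}+\int\log F\{t\}\dd U_n(t)-\sum_i\int K_{in}^R\dd P_i^\xi .
\label{eq:identity}
\end{equation}
For $u,p\ge0$ and $y>0$, with $0\log0=0$, we have $u\log p\le u\log u-u-u\log y+yp$, with equality exactly when $yp=u$. Apply this at each grid point $t$ with $u=U_n\{t\}$, $p=F\{t\}$ and $y=(J_0+w_\eta J_1)(t)$, and sum.
\end{proof}

Identity \eqref{eq:identity} also gives the likelihood equations. Let $\hat\xi=(\hat\eta,\hat F)$ be a maximizer with $\ell_n(\hat\xi)$ finite, and write $\hat S_i=S_i^{\hat\xi}$, $\hat K_i=K_{in}^{\hat S}$ and $\hat D=\hat K_0+w_{\hat\eta}\hat K_1$. The gradient of $\Phi_n(\cdot\,;\hat S)$ vanishes at $\hat\xi$ because $\phi'(1)=0$. Differentiating \eqref{eq:identity} in the masses, one-sidedly at a zero mass, and in $\eta$ yields
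\begin{equation}
\hat D\dd\hat F=\mathrm{d}U_n,\qquad \hat D\ge0\text{ on the grid},\qquad
\int z\dd U_{1n}=\int z\,w_{\hat\eta}\hat K_1\dd\hat F .
\label{eq:score}
\end{equation}
The first equation is a two-sample analogue of the inverse-probability-weighted form of the Kaplan--Meier estimator \citep{satten}.

\subsection{Existence, Uniqueness and Consistency}

We use two conditions.
\begin{itemize}
\item[(C1)] The basis $h$ is bounded on $[\epsilon,\tau_0]$ for every $\epsilon>0$, and $\int\exp(\theta^\top h)\dd F_0<\infty$ for all $\theta$ near $\theta_0$.
\item[(C2)] For every nonzero $b\in\RR^{d+1}$, $\PP\{\delta=1,\ b^\top z(X)\ne0\}>0$.
\end{itemize}
Condition (C1) is automatic for bounded $h$. For continuous $h$, it says only that the DRM is defined near the true parameter. Condition (C2) excludes collinearity. It holds, for instance, if $F_0$ is continuous, $\PP(\delta=1)>0$, and the components of $z$ are linearly independent analytic functions on $(0,\infty)$. Every basis used by \citet{mz} is of this kind.

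\begin{theorem}
\label{thm:main}
Assume (C1) and (C2), and let $n\to\infty$ with $\beta_{in}\to\beta_i\in(0,1)$. With probability tending to one, $L$ has exactly one maximizer $(\hat\alpha,\hat\theta,\hat F)$, where $\theta$ ranges over all of $\RR^d$, and
\begin{equation}
|\hat\alpha-\alpha_0|+|\hat\theta-\theta_0|+\sup_t|\hat F(t)-F_0(t)|\to0
\label{eq:consistent}
\end{equation}
in probability. If also $\EE\log^+(1/C')<\infty$, then almost surely the maximizer exists and is unique for all large $n$, and \eqref{eq:consistent} holds almost surely.
\end{theorem}

The proof, given in the Supplementary Materials, applies Lemma~\ref{lem:tangent} twice: once with $R$ equal to the true tails, and once with $R=\hat S$.

\section{Examples}
\label{sec:examples}

The examples in this section explain the form of Theorem~\ref{thm:main}. They are not used in its proof.

\subsection{Fixed Sample Sizes}

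Let $F_0$ be uniform on $(0,1)$, with $h(t)=t$, $\theta_0=0$ and exponential censoring times. For any $n_0,n_1\ge1$, each of the following two events has positive probability.

First, suppose that nothing is censored and every RC time precedes every LBRC time. By Lemma~\ref{lem:tangent} with $J_i=\beta_{in}$, the profile of $\ell_n$ is $M_n(\eta;J)$ plus a constant. This increases strictly in any direction $b$ for which $b^\top z$ is negative on the RC sample and positive on the LBRC sample. No maximizer exists.

Second, suppose that every RC observation is censored before the first LBRC time. Then $L$ depends on $G$ alone. Each $G$ on the grid arises with each $\theta$, so every value of $\theta$ occurs in a maximizer.

\subsection{Identifiability without Uniqueness}

Condition (C2) cannot be replaced by identifiability of the true parameter. Let $F_0$ be uniform on $\{1,2,3\}$, with $(h(1),h(2),h(3))=(0,-1,1)$, $\theta_0=0$, $C=3/2$ and $C'=\infty$. The law of the data determines $F\{1\}$ and the masses $g_j=G\{j\}$, which are related by
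\begin{equation}
F\{1\}=g_1/(g_1+g_2e^{\theta}+g_3e^{-\theta}).
\label{eq:three}
\end{equation}
At the true values the only solution is $\theta=0$, so the true parameter is identified.

Let $\hat p$ be the fraction of RC observations that are failures, and let $\hat g$ maximize the LBRC factor of $L$. If $0<\hat p<\hat g_1/\{\hat g_1+2(\hat g_2\hat g_3)^{1/2}\}$ and all $\hat g_j>0$, then \eqref{eq:three} has two solutions $\theta$ at $(\hat p,\hat g)$. Each maximizes both factors of $L$. By the central limit theorem and the delta method, the probability of this event tends to $1/2$.

\subsection{Censoring near the Origin}

The logarithmic moment cannot be weakened. Let $F_0(t)=t^3$ on $(0,1)$, with $h(t)=\log t$, $\theta_0=-2$, $C=\infty$ and $n_0=n_1=1,2,\ldots$, so that (C1) and (C2) hold. Take any $C'$ with $\EE\log^+(1/C')=\infty$.

A maximizer with $\hat\theta\le-1$ has $e^{\hat\alpha}\le\hat\mu\le1$, and hence $\hat S_1\le e^{-\hat\alpha}$ and $w_{\hat\eta}\ge e^{\hat\alpha}$ on $(0,1)$. At an LBRC censoring time $c$, the inequality $\hat D(c)\ge0$ then gives
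\[
1/(nc)\le\hat S_1(c)\{1+1/w_{\hat\eta}(c)\}\le e^{-\hat\alpha}(1+e^{-\hat\alpha}).
\]
Almost sure consistency would therefore imply $(1-\delta_j')/X_j'=O(j)$ almost surely. These i.i.d.\ variables have infinite mean by \eqref{eq:V} below, so this contradicts the second Borel--Cantelli lemma.

\section{Discussion}
\label{sec:discussion}

In this paper, the censored DRM likelihood was controlled by an upper bound whose profile is explicit. The weights $\hat K_i$ in that bound estimate $\beta_i$ times the probability of observing a failure at a given time. The LBRC weight stays away from zero, since a prevalent case of any duration may fail soon after recruitment. For this reason RC follow-up need not reach $\tau_0$, and the theorem covers administrative censoring in windowed designs.

We do not claim that (C1) is necessary. Unbounded support, asymptotic normality and convergence of the EM algorithm to the global maximizer are not addressed here.

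\newpage
\begin{center}
{\LARGE\textbf{SUPPLEMENTARY MATERIALS}}
\end{center}

We first record the law of the data and three estimates, and then prove Theorem~\ref{thm:main}. Conditions (C1) and (C2) are assumed throughout.

\subsection*{Preliminary Results}

Let $\eta_0=(\alpha_0-\log\mu_0,\theta_0^\top)^\top$, and write $P_i$ and $S_i$ for $P_i^\xi$ and $S_i^\xi$ at $\xi=(\eta_0,F_0)$. Almost surely, all observed times lie in $\mathcal T=\{t>0:S_0(t)>0\}$. Bounds on functions and supremum norms $\|\cdot\|$ refer to $\mathcal T$.

The measures $U_{in}$ and $V_{in}$ have limits $U_i$ and $V_i$. Since $(A,T')$ has law $\mathrm{d}s\dd G_0(t)/\mu_0$ on $0<s<t$, these limits are given by
\begin{gather}
\mathrm{d}U_i=K_i\dd P_i,\qquad K_0(t)=\beta_0\PP(C>t),\qquad K_1(t)=\beta_1\EE\min(C'/t,1),\notag\\
\mathrm{d}V_0(c)=\beta_0S_0(c)\PP(C\in\mathrm{d}c),\qquad
\mathrm{d}V_1(c)=\beta_1S_1(c)\PP(C'\le c)\dd c .
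\label{eq:V}
\end{gather}
Consequently, on $\mathcal T$,
\begin{equation}
K_i(t)=\beta_i-t^{-i}\int_{(0,t]}\frac{\mathrm{d}V_i}{S_i},\qquad
\int\frac{\mathrm{d}V_i}{S_i}<\infty,\qquad K_1\ge K_1(\tau_0)>0 .
\label{eq:K}
\end{equation}
Put $U=U_0+U_1$, $D=K_0+w_{\eta_0}K_1$ and $\pi_0=w_{\eta_0}K_1/D>0$. Then $\mathrm{d}U=D\dd F_0$ and $\mathrm{d}U_1=\pi_0\dd U$.

We use the strong law in its Glivenko--Cantelli form: for a fixed $U_i$-integrable $f$, almost surely $\int_If\dd U_{in}\to\int_If\dd U_i$ uniformly over intervals $I$, and likewise for $V_{in}$. Only countably many $f$ are needed.

By (C2), the null spaces of the matrices $\int_{[t,\tau_0]}zz^\top\dd U_0$ decrease to $\{0\}$ as $t\downarrow0$. Fix $t_*>0$ at which this matrix is positive definite. Then $K_0(t_*)>0$ and $S_i(t_*)>0$. By (C1), for small $\rho>0$ the envelope
\[
\bar e=\sup_{|\eta-\eta_0|\le\rho}\exp(\eta^\top z)
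\]
is $F_0$-integrable, being at most the sum of $\exp(\eta^\top z)$ over the vertices of a small cube about $\eta_0$. In particular, $\int|z|\dd U_1<\infty$.

\begin{lemma}
\label{lem:curv}
There are $\rho,\kappa\in(0,1)$, with $\bar e$ integrable, such that the following holds almost surely for all large $n$. If $|\eta-\eta_0|\le\rho$ and $\|J_i-K_i\|\le\rho$ for $i=0,1$, then
\[
J_0+w_\eta J_1\ge\kappa(1+w_\eta)\qquad\text{and}\qquad\nabla^2M_n(\eta;J)\preceq-\kappa I .
\]
\end{lemma}

\begin{proof}
On $(0,t_*)$, both $J_i$ are bounded below by a positive constant when $\rho$ is small. This gives the first inequality there, and also $\pi(1-\pi)\ge0$.

On $[t_*,\tau_0]$, the functions $z$, $w_\eta$ and $1/D$ are uniformly bounded. Hence $J_0+w_\eta J_1=D+O(\rho)$ and $\pi=\pi_0+O(\rho)$ uniformly, which gives the first inequality on this range. By \eqref{eq:deriv}, the strong law and $(1-\pi_0)\dd U=\mathrm{d}U_0$,
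\[
-\nabla^2M_n(\eta;J)\succeq\int_{[t_*,\tau_0]}\pi(1-\pi)zz^\top\dd U_n
=\int_{[t_*,\tau_0]}\pi_0zz^\top\dd U_0+O(\rho)+o(1).
\]
The last integral is positive definite.
\end{proof}

\begin{lemma}
\label{lem:tail}
After decreasing $\kappa$, the following holds almost surely for all large $n$. If $|\eta-\eta_0|\le\rho$ and $(1+w_\eta)\dd F\ge\mathrm{d}U_n$, then $S_i^\xi\ge\kappa S_i$ at every observed censoring time, for $i=0,1$.
\end{lemma}

\begin{proof}
Let $N_m(c)$ count the failures at or after $\max(c,t_*)$ among the first $m$ LBRC observations, and let $q(c)=\EE N_1(c)$. On $[t_*,\tau_0]$, the functions $t$, $w_\eta$ and $K_1$ are bounded above and away from zero. Also $0<S_i(t_*)\le S_i(0)<\infty$. Thus $q/S_i$ is bounded above and away from zero, and $S_i^\xi(c)$ is at least a fixed positive multiple of $N_{n_1}(c)/n$. It suffices to show that eventually $N_{n_1}(c)\ge n_1q(c)/8$ at every observed censoring time $c$.

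Fix an integer $B$ with $2n\le Bn_1$ for large $n$. For $m=2,4,8,\ldots$, let $E_m$ be the event that one of the first $Bm$ observations of either sequence is censored at a time $c$ with $N_m(c)<mq(c)/4$. Given that a specified observation is censored at $c$, the count $N_m(c)$ is binomial with mean at least $mq(c)/2$. Chernoff's bound for a binomial variable, $\PP(N\le\EE N/2)\le e^{-\EE N/8}$, gives
\[
\sum_m\PP(E_m)\le\sum_i\frac{B}{\beta_i}\int\sum_m me^{-mq/16}\dd V_i
\le\sum_i\frac{32B}{\beta_i}\int\frac{\mathrm{d}V_i}{q}<\infty .
\]
Here we used $\sum_m me^{-mx}\le2\int_0^\infty e^{-ux}\dd u$ for the sum over powers of two, and \eqref{eq:K}. By the Borel--Cantelli lemma, only finitely many $E_m$ occur. Choosing $m\le n_1<2m$ gives $N_{n_1}(c)\ge N_m(c)\ge n_1q(c)/8$.
\end{proof}

The last estimate uses the property
\begin{equation}
\lim_{\epsilon\downarrow0}\ \limsup_n\ \sup_{0<t\le\epsilon}V_{1n}(0,t]/t=0 .
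\label{eq:origin}
\end{equation}
This holds almost surely if $\EE\log^+(1/C')<\infty$. Indeed, the supremum is at most $\int_{(0,\epsilon]}c^{-1}\dd V_{1n}$, and $c^{-1}$ is $V_1$-integrable because $\int_0^1c^{-1}\PP(C'\le c)\dd c=\EE\log^+(1/C')$.

\begin{lemma}
\label{lem:weights}
Almost surely on the event \eqref{eq:origin}, the following holds. Let $R=(R_0,R_1)$, depending on $n$, satisfy $R_i\ge\kappa S_i$ at the observed censoring times and $\int\phi(R_i/S_i)\dd V_{in}\to0$. Then $\|K_{in}^R-K_i\|\to0$.
\end{lemma}

\begin{proof}
Put $r=|S_i/R_i-1|$, which is at most $1/\kappa$ at the censoring times. Since $\phi$ is bounded away from zero outside each neighbourhood of $1$, we have $\int r\dd V_{in}\to0$. For every $\lambda>0$,
\[
\int\left|\frac1{R_i}-\frac1{S_i}\right|\mathrm{d}V_{in}
\le\lambda\int r\dd V_{in}+\frac1\kappa\int_{\{1/S_i>\lambda\}}\frac{\mathrm{d}V_{in}}{S_i}.
\]
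Letting $n\to\infty$ and then $\lambda\to\infty$ shows that the left side tends to zero. By the strong law, $\int_{(0,t]}\mathrm{d}V_{in}/R_i\to\int_{(0,t]}\mathrm{d}V_i/S_i$ uniformly in $t$. With \eqref{eq:K}, this proves the claim for $i=0$, and for $i=1$ on each range $t\ge\epsilon$. For $t<\epsilon\le t_*$,
\[
0\le\beta_{1n}-K_{1n}^R(t)\le\frac{V_{1n}(0,t]}{\kappa S_1(t_*)\,t},
\qquad 0\le\beta_1-K_1(t)\le\PP(C'\le\epsilon).
\]
Now use \eqref{eq:origin} and $C'>0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

Fix an outcome at which the strong laws, the three preceding lemmas and \eqref{eq:origin} hold, and take $n$ large. Steps 1--3 are deterministic and prove the almost sure assertion.

\medskip
\noindent\emph{Step 1: Existence.}
Define $\tilde\xi=(\eta_0,\tilde F)$ by $\mathrm{d}\tilde F=\mathrm{d}U_n/D$. Since $\mathrm{d}U=D\dd F_0$, the strong law gives
\begin{equation}
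\sup_t|\tilde F(t)-F_0(t)|\to0,\qquad \|S_i^{\tilde\xi}-S_i\|\to0,\qquad P_i^{\tilde\xi}(\RR)\to1 .
\label{eq:tilde}
\end{equation}
Lemma~\ref{lem:tail} applies to $\tilde\xi$ because $D\le1+w_{\eta_0}$. In particular, $\ell_n(\tilde\xi)$ is finite. As $\phi(x)\le|x-1|/\kappa$ for $x\ge\kappa$,
\[
\Phi_n(\tilde\xi;S)\le\frac1\kappa\sum_i\|S_i^{\tilde\xi}-S_i\|\int\frac{\mathrm{d}V_{in}}{S_i}\to0 .
\]

Let $\mathcal A_n$ be the set of normalized $\xi$ with $\ell_n(\xi)\ge\ell_n(\tilde\xi)$. It contains the normalization of $\tilde\xi$ and every maximizer. Apply Lemma~\ref{lem:tangent} with $R=S$ and $J=K$. Equality holds at $\tilde\xi$. By Lemma~\ref{lem:weights} with $R=S$, the last term of \eqref{eq:tangent} tends to zero at $\tilde\xi$ and uniformly over normalized $\xi$. Subtracting, we find positive $\epsilon_n\to0$ such that
\begin{equation}
0\le\Phi_n(\xi;S)\le M_n(\eta;K)-M_n(\eta_0;K)+\epsilon_n\qquad\text{for all }\xi\in\mathcal A_n .
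\label{eq:basic}
\end{equation}

The gradient $b_n=\nabla M_n(\eta_0;K)$ tends to zero by \eqref{eq:deriv} and $\mathrm{d}U_1=\pi_0\dd U$. For $|\eta-\eta_0|=r\le\rho$, Lemma~\ref{lem:curv} gives
\[
M_n(\eta;K)-M_n(\eta_0;K)\le|b_n|r-\kappa r^2/2 .
\]
For each fixed $r>0$, the right side is eventually less than $-\epsilon_n$. The function $M_n(\cdot\,;K)$ is concave on all of $\RR^{d+1}$, since $K_0\ge0$ and $K_1>0$. Hence the left side is also less than $-\epsilon_n$ whenever $|\eta-\eta_0|\ge r$. By \eqref{eq:basic},
\begin{equation}
\sup_{\mathcal A_n}|\eta-\eta_0|\to0,\qquad
\sup_{\mathcal A_n}\Phi_n(\xi;S)\le|b_n|\rho+\epsilon_n\to0 .
\label{eq:local}
\end{equation}
The function $\exp(\ell_n)$ is continuous in $\eta$ and the finitely many masses. Thus $\mathcal A_n$ is nonempty, closed and bounded, and a maximizer exists.

\medskip
\noindent\emph{Step 2: Consistency.}
Take any sequence of maximizers $\hat\xi$. By \eqref{eq:local}, $\hat\eta\to\eta_0$, so $\hat\theta\to\theta_0$. Since $\hat K_i\le1$, the first equation of \eqref{eq:score} shows that Lemma~\ref{lem:tail} applies to $\hat\xi$. Lemma~\ref{lem:weights} and \eqref{eq:local} then give $\|\hat K_i-K_i\|\to0$. Therefore $\hat D\ge\kappa(1+w_{\hat\eta})$ by Lemma~\ref{lem:curv}, and \eqref{eq:score} yields
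\[
\hat F(t)=\int_{(0,t]}\frac{\mathrm{d}U_n}{\hat D},\qquad
\hat S_1(0)=\int\frac{\exp(\hat\eta^\top z)}{\hat D}\dd U_n .
\]
On each range $t\ge\epsilon$, the integrands converge uniformly to $1/D$ and $\exp(\eta_0^\top z)/D$, which are the integrands for $\tilde\xi$. They and their limits are bounded everywhere by $1/\kappa$ and $\min(\bar e,1/t)/\kappa$, respectively. Both bounds are $U$-integrable, because
\[
\int\min(\bar e,1/t)\dd U\le\int\min(\bar e,1/t)(1+t\bar e)\dd F_0\le2\int\bar e\dd F_0<\infty .
\]
By the strong law, the contributions from $(0,\epsilon)$ vanish as $n\to\infty$ and then $\epsilon\downarrow0$. With \eqref{eq:tilde}, this shows that $\hat F\to F_0$ uniformly and $\hat S_1(0)\to S_1(0)=1/\mu_0$. By \eqref{eq:alpha}, $\hat\alpha\to\alpha_0$.

\medskip
\noindent\emph{Step 3: Uniqueness.}
Keep the sequence $\hat\xi$, and let $\xi=(\eta,F)$ be any maximizer. By \eqref{eq:local} and Step 2, Lemma~\ref{lem:curv} applies with $J=\hat K$ along the segment from $\hat\eta$ to $\eta$. Now use Lemma~\ref{lem:tangent} with $R=\hat S$ and $J=\hat K$. The last term of \eqref{eq:tangent} is zero, and $\Phi_n(\hat\xi;\hat S)=0$. By \eqref{eq:score}, equality holds at $\hat\xi$ and $\nabla M_n(\hat\eta;\hat K)=0$. Hence
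\[
0=\ell_n(\xi)-\ell_n(\hat\xi)
\le M_n(\eta;\hat K)-M_n(\hat\eta;\hat K)-\Phi_n(\xi;\hat S)
\le-\frac\kappa2|\eta-\hat\eta|^2 .
\]
It follows that $\eta=\hat\eta$ and that equality holds in \eqref{eq:tangent} at $\xi$. Thus $\hat D\dd F=\mathrm{d}U_n=\hat D\dd\hat F$. Since $\hat D>0$, we conclude that $F=\hat F$.

\medskip
\noindent\emph{Step 4: Removing the logarithmic moment.}
The moment was used only to obtain \eqref{eq:origin}. Without it, we claim that
\[
\Delta_n=\sup_{t>0}|V_{1n}(0,t]-V_1(0,t]|/t\to0\quad\text{in probability}.
\]
The supremum over $t\ge\epsilon$ tends to zero by the strong law. For $t<\epsilon$, \eqref{eq:V} gives $V_1(0,t]\le\gamma_\epsilon t$, where $\gamma_\epsilon=\PP(C'\le\epsilon)/\mu_0\to0$ as $\epsilon\downarrow0$. The inequality of \citet{daniels} states that the empirical distribution function $H_m$ of an i.i.d.\ sample from $H$ satisfies
\[
\PP\{H_m(t)>\lambda H(t)\text{ for some }t\}\le1/\lambda,\qquad\lambda\ge1 .
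\]
Apply it to the LBRC times, with each failure time replaced by $\tau_0+1$. For $\epsilon<\tau_0$, the supremum over $t<\epsilon$ is then at most $(1+\lambda/\beta_1)\gamma_\epsilon$ with probability at least $1-1/\lambda$. This proves the claim.

Every subsequence therefore has a further subsequence along which $\Delta_n\to0$ almost surely. Along it, \eqref{eq:origin} holds and Steps 1--3 apply. Let $Z_n$ be the left side of \eqref{eq:consistent} when $L$ has exactly one maximizer, and let $Z_n=1$ otherwise. We have shown that every subsequence of $Z_n$ has a further subsequence tending to zero almost surely. Hence $Z_n\to0$ in probability, which is the first assertion of the theorem. \qed

\end{document}
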